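# After the Shrinking Phase: A Moment Staircase and Outlier Formation in the High-Dimensional Gradient Flow of SIGReg

Claude

*Autonomous unpublished manuscript*

## Abstract

SIGReg is meant to make embeddings Gaussian. The existing account of its eigenvalue dynamics assumes that they are Gaussian from the start, so it ends once the covariance is isotropic. We study what happens next, for the population gradient flow of the regularizer alone on freely moving embeddings of large dimension $d$.

For embeddings normalized to a sphere and initialized with bounded relative entropy, moments of order $n$ are matched by time $d^n$. The set of laws that a projection can have, however, shrinks only at *even* powers of $d$. We determine this set exactly, and deduce that making every projection $\varepsilon$-Gaussian takes time $d^{\Theta(1/\varepsilon^2)}$ in the worst case. We then follow one standardized feature with full support and finite relative entropy, planted on the sphere. Its law stays frozen until time $d^4$ if it is skewed, and until time $d^6$ if it is symmetric with kurtosis below 3. Both times are sharp. The skewness and kurtosis are nevertheless corrected by times $d^3$ and $d^4$, through a vanishing fraction of outliers, and all higher absolute moments diverge.

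Outliers also form under SIGReg without normalization, before the bulk moves. We prove this for any fixed number of planted full-support features with a nonzero third cumulant or a direction of negative fourth cumulant.

## 1 Introduction

LeJEPA (Balestriero & LeCun, 2025) prevents collapse with SIGReg, a regularizer that compares random projections of the embedding with a standard Gaussian. The argument for this design concerns the whole embedding distribution. It is therefore important to know whether training produces more Gaussianity than whitening does, and when.

Anonymous (2027) analyzed the training dynamics through a mixture of BHEP statistics. Leading covariance eigenvalues overshoot in an *Explosion Phase*, and return to 1 in a *Shrinking Phase* while the remaining features emerge. The derivation takes the encoder to be linear and the embedding to be Gaussian, so only the covariance can evolve. Their Appendix K.2 reports that trained embeddings are in fact strongly non-Gaussian, and leaves the cause open.

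We remove linearity and Gaussianity and follow the flow beyond isotropy. A moment of order $n$ enters the loss with weight $d^{-n}$. This suggests that the Shrinking Phase, on the time scale $d^2$, is followed by the removal of skewness at $d^3$, of excess kurtosis at $d^4$, and so on. On the sphere, the moments do meet this schedule, but the distribution need not. The flow can repair a moment by sending a few samples far away and leaving all others in place. Table 1 shows the result for a feature that separates two classes.

**Table 1: A two-cluster feature $y$ with law $\nu$, for normalized embeddings as $d\to\infty$** (Theorem 2).

| time | limit law of $y$ | $\mathbb E y^4$ | $\mathbb E y^6$ |
|---|---|---|---|
| $d^4\ll t\ll d^6$ | still $\nu$, with kurtosis below 3 | $\to3$ | $\to\infty$ |
| $t\gg d^6$ | has kurtosis 3 | $\to3$ | $\to15$ |

All results concern the free-embedding flow of Section 3. Our contributions are the following.

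- **An exact staircase.** For normalized embeddings, we characterize the possible limit laws of a projection between any two consecutive even powers of $d$ (Theorem 1). The worst-case time to reach accuracy $\varepsilon$ in every direction is $d^{\Theta(1/\varepsilon^2)}$ (Corollary 1).
- **The lifetime of a feature.** For one planted full-support feature on the sphere, we find the exact time scale on which its law starts to change, in the skewed case and in the symmetric case with kurtosis different from 3. It can exceed the time suggested by the moments by a factor $d$ or $d^2$ (Theorem 2).
- **The regularizer creates heavy tails.** During this delay the higher moments diverge, even from a sub-Gaussian initialization. Under a sign condition on the cumulants of the planted features, unnormalized SIGReg also creates outliers (Theorem 3).

## 2 Related Work

**Learning dynamics in self-supervised learning.** Simon et al. (2023) derived stepwise eigenvalue growth for Barlow Twins, and Anonymous (2027) obtained the coupled dynamics for Gaussian regularization. We take from the latter the question and the use of BHEP mixtures. Learning by increasing polynomial degree or cumulant order is known in supervised problems (Ghorbani et al., 2021; Refinetti et al., 2023). Our moment bound has that form. The even-power staircase and the delayed lifetimes are different effects, caused by the positivity and the transport of probability mass.

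**Isotropic Gaussian regularization.** Zimmermann et al. (2025) identified averaged SIGReg with a maximum mean discrepancy (MMD). Spherical counterparts appear in Wang & Isola (2020) and Nicollier et al. (2026). Typical projections of high-dimensional data are nearly Gaussian (Diaconis & Freedman, 1984), and Das & Chaudhari (2026) observe that SIGReg constrains trained embeddings only weakly. Our worst-case initializations adapt the hidden-direction construction of Diakonikolas et al. (2017).

**Gradient flows of kernel discrepancies.** Arbel et al. (2019) gave conditional guarantees for MMD flow, and Chizat et al. (2026) proved rates for Sobolev kernels. Relative entropy serves as a Lyapunov function for sliced Wasserstein flow to a Gaussian (Cozzi & Santambrogio, 2024) and for spectrally nonnegative interaction energies (Lin & Rigollet, 2026). The latter obtain $o(1/t)$ decay of the energy. Lemma 2 is an instance of their argument, and we do not claim it as new. These results bound the loss. Ours describe what happens to the distribution in high dimension while the loss decays. The conservation of cross-ratios that we use is classical for Riccati equations and coupled oscillators (Marvel et al., 2009).

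## 3 SIGReg as a BHEP Mixture

### 3.1 Preliminary: the loss and its flow

**Definition 1** (BHEP mixture)**.** *A BHEP mixture is a sequence of kernels*
$$K_d(x)=\mathbb E\exp\left(-\frac{b\,|x|^2}{2d}\right),\qquad x\in\mathbb R^d,$$
*where $b=b_d>0$ is random, $\sup_d\mathbb E b_d^n<\infty$ for every $n$, and $b_d$ converges in law to some $b_\infty>0$.*

The BHEP proxy has $b=1$, and MMD-Gauss has $b=\frac{2d}{2d-3}\chi_1^2$. SIGReg with the standard Gaussian window, averaged over the unit direction $\theta$, has kernel $\mathbb E e^{-(\theta\cdot x)^2/2}$. It is therefore exactly the mixture with $b=d\theta_1^2$. In the last two cases $b_\infty\sim\chi^2_1$.

Write $\gamma_d=\mathcal N(0,I_d)$, and let $\sigma$ be the uniform law on the sphere of radius $\sqrt d$, with $d\ge3$.

**Definition 2** (Flow)**.** *For a reference law $\pi$, the loss and its witness are*
$$L(\mu)=\iint K_d(z-z')\,(\mu-\pi)(dz)\,(\mu-\pi)(dz'),\qquad \psi=2K_d*(\mu-\pi).$$
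*Embeddings $z_t\sim\mu_t$ move by $\dot z_t=-\nabla\psi_t(z_t)$. The* unnormalized *flow lives on $\mathbb R^d$ and has $\pi=\gamma_d$. The* normalized *flow lives on the sphere, uses the tangential gradient, and has $\pi=\sigma$.*

Both $K_d*\gamma_d$ and $K_d*\sigma$ are constant on the sphere. The normalized flow is thus also the flow of the original Gaussian regularizer applied to normalized embeddings. For constant $b$, it is the flow of the uniformity loss of Wang & Isola (2020), up to a bounded change of speed.

The kernel has bounded derivatives, so both flows are globally well posed and preserve the orthogonal symmetries of $\mu_0$. Since $\dot L=-\mathbb E|\dot z|^2$, the loss $L_t=L(\mu_t)$ is nonincreasing and
$$\mathbb E\sup_{s\le t}|z_s-z_0|^2\le t\int_0^t\mathbb E|\dot z_s|^2ds\le tL_0. \tag{1}$$

**Assumptions for the analysis.** Like Anonymous (2027), we treat the invariance term as saturated and average over samples and projections. We replace their linear encoder by free embeddings, which model an encoder of unlimited capacity. Limits are taken as $d\to\infty$, and $a\ll a'$ means $a/a'\to0$. Constants $C$ never depend on $d$ or $t$.

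### 3.2 Two estimates

A law on the sphere is *zonal* if it is invariant under the rotations fixing $e_1$. Its witness then has the form $\psi(z)=f(y/\sqrt d)$, where $y=z\cdot e_1$.

**Lemma 1** (The witness is flat)**.** *On $\mathbb R^d$, $\|D^n\psi\|_{\rm op}\le C_nd^{-n/2}\sqrt L$. For a zonal law on the sphere, $|f|\le2\sqrt L$ on $[-1,1]$ and $|f^{(n)}|\le C_n\sqrt L$ on $[-\frac12,\frac12]$.*

**Lemma 2** (Entropy bound)**.** *Along the normalized flow, $H_t=\mathrm{KL}(\mu_t\|\sigma)$ is nonincreasing and $\int_0^\infty L_t\,dt\le H_0$. In particular,*
$$L_t\le H_0/t,\qquad \int_0^t\sqrt{L_s}\,ds\le\sqrt{tH_0}. \tag{2}$$

Both are proved in Appendix A.

## 4 Learning Dynamics Beyond Isotropy

Section 4.1 treats general initializations on the sphere. Section 4.2 follows an individual feature, and Section 4.3 removes the normalization.

### 4.1 The moment staircase

Let $M_n(\mu)=\int z^{\otimes n}d\mu$, and let $m_n(\nu)$ be the $n$-th moment of a law on $\mathbb R$.

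**Definition 3.** *For $j\ge1$, $\mathcal M_j$ is the set of laws $\nu$ on $\mathbb R$ with $m_n(\nu)=m_n(\gamma_1)$ for $n<2j$ and $m_{2j}(\nu)\le m_{2j}(\gamma_1)$.*

As in the truncated moment problem (Akhiezer, 1965), the inequality allows part of the top moment to be carried by mass that escapes to infinity.

**Theorem 1** (Staircase)**.** *Consider the normalized flow of any BHEP mixture, and put $a_n=\mathbb E[b^ne^{-b}]/n!$, which has a positive limit.*

*(a) For every initial law, every $n\ge1$ and every $t>0$,*
$$\|M_n(\mu_t)-M_n(\sigma)\|_F^2\le\frac{d^nH_0}{a_nt}.$$

*(b) If $H_0\ll t_d/d^{2j}$, then for any unit vectors $u_d$, every weak limit point of the law of $u_d\cdot z_{t_d}$ lies in $\mathcal M_j$.*

*(c) If $d^{2j}\ll t_d\ll d^{2j+2}$, then every law in $\mathcal M_j$ is such a limit, for suitable initial laws with $H_0\ll t_d/d^{2j}$.*

For $n=2$, part (a) bounds $\sum_i(\lambda_i-1)^2$, where the $\lambda_i$ are the eigenvalues of $\mathbb E zz^\top$. This is a version of the Shrinking Phase for non-Gaussian embeddings. Parts (b) and (c) describe the later phases. Passing an odd power of $d$ fixes one more moment, but excludes no further limit law.

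Call a law on $\mathbb R$ *$\varepsilon$-Gaussian* if its distribution function is uniformly within $\varepsilon$ of that of $\gamma_1$.

**Corollary 1** (Time to Gaussianity)**.** *Fix $\varepsilon\in(0,\frac14)$. For all large $d$, the normalized flow satisfies:*

*(a) From any initial law, every projection is $\varepsilon$-Gaussian at all times $t\ge(1+H_0)\,d^{75/\varepsilon^2}$.*

*(b) From some initial law with $H_0\le C_\varepsilon$, one projection fails to be $\varepsilon$-Gaussian at all times $t\le d^{1/(4\varepsilon^2)}$.*

*Part (b) also holds for the unnormalized flow, with entropy relative to $\gamma_d$.*

The proofs are in Appendix B.

### 4.2 The lifetime of a feature

The initial laws behind Theorem 1(c) contain carefully placed outliers. We now show that the flow produces such outliers by itself.

**Definition 4** (Planted feature)**.** *Let $\mathrm{KL}(\nu\|\gamma_1)<\infty$. A sequence of zonal initial laws* plants *$\nu$ if the law of $y_0$ converges weakly to $\nu$ and $H_0\to\mathrm{KL}(\nu\|\gamma_1)$. It plants $\nu$* symmetrically *if each law is also invariant under $y\mapsto-y$.*

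Every such $\nu$ can be planted, and symmetrically so if it is symmetric. It suffices to push $\nu$ through the increasing map that sends $\gamma_1$ to the $y$-marginal of $\sigma$. This preserves the relative entropy, and the map tends to the identity.

**Theorem 2** (Lifetime and outliers)**.** *Let $\nu$ have mean 0, variance 1 and support $\mathbb R$. Plant $\nu$ and run the normalized flow of any BHEP mixture.*

*(a) For $t_d\ll d^4$, the law of $y_{t_d}$ converges to $\nu$.*

*(b) Suppose $m_3(\nu)$ exists and is nonzero. For $d^3\ll t_d\ll d^4$,*
$$\mathbb E y_{t_d}^3\to0,\qquad \mathbb E|y_{t_d}|^p\to\infty\quad\text{for every }p>3.$$

*(c) Suppose $\nu$ is planted symmetrically and $m_4(\nu)<3$. Then the law of $y_{t_d}$ converges to $\nu$ for all $t_d\ll d^6$. For $d^4\ll t_d\ll d^6$,*
$$\mathbb E y_{t_d}^4\to3,\qquad \mathbb E|y_{t_d}|^p\to\infty\quad\text{for every }p>4.$$

*(d) These lifetimes are sharp. If $m_3(\nu)\neq0$ or $m_4(\nu)>3$, then $\nu$ is not a limit point for $t_d\gg d^4$. If $m_4(\nu)<3$, it is not a limit point for $t_d\gg d^6$.*

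The main step is a rigidity statement that does not require standardization.

**Proposition 1** (Rigidity)**.** *Plant a law $\nu$ with support $\mathbb R$. For $t_d\ll d^4$, every limit point of the law of $y_{t_d}$ is the image of $\nu$ under an increasing affine map. If the planting is symmetric and $t_d\ll d^6$, every limit point is the image of $\nu$ under*
$$y\mapsto\frac{ay}{\sqrt{1+\tau y^2}},\qquad a>0,\ \tau\ge0. \tag{3}$$

In this setting, an unrestricted encoder therefore acts affinely on the feature until time $d^4$, long after the time scale of the covariance.

**The mechanism of the delay.** Before time $d^4$, the accumulated force on typical samples is quadratic in $y$, up to a vanishing error. Quadratic forces generate Möbius maps. A non-affine Möbius map has a pole, and a law with full support has mass beyond that pole. Any fixed amount of nonlinear motion would thus throw a fixed fraction of the samples to infinity, which the entropy bound forbids. So the bulk keeps its shape, and the tail must correct the skewness.

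For symmetric features the same argument applies to $y^2$, until time $d^6$. The surviving maps (3) compress the tails. When the kurtosis is already below 3, they increase the relative entropy and are excluded as well. Appendix C gives the proof.

### 4.3 Outliers without normalization

Without normalization, the norm is an additional coordinate and Lemma 2 is unavailable. Outlier formation can still be proved, and for several features at once.

Fix $r\ge1$ and write $z=(y,x)\in\mathbb R^r\times\mathbb R^{d-r}$. The vector $\xi=(y,\ |x|-\sqrt d)$ collects the features and the fluctuation of the remaining norm. Let $Y\sim\nu$ have support $\mathbb R^r$, mean 0, identity covariance and finite fourth moments. Assume one of the following:

- $k=3$: the form $\kappa(y)=\mathbb E(y\cdot Y)^3$ is not identically zero.
- $k=4$: all third moments vanish, and $\kappa(y)=\mathbb E(y\cdot Y)^4-3|y|^4$ is negative for some $y$.

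**Theorem 3** (Outliers under SIGReg)**.** *Run the unnormalized flow of SIGReg or MMD-Gauss from $\nu\otimes\gamma_{d-r}$. There are $\eta>0$, times $t_d\ll d^k$ and radii $N_d\to\infty$ such that*
$$\mathbb E|z_{t_d}-z_0|^2\to0,\qquad \liminf_{d\to\infty}\mathbb E\big[|\xi_{t_d}|^k\,\mathbf 1\{|\xi_{t_d}|>N_d\}\big]\ge\eta .$$
*In particular, $\mathbb E|\xi_{t_d}|^p\to\infty$ for every $p>k$.*

The proof is in Appendix D. No invariance term, sampling noise or network is present here, so the heavy tails come from the regularizer alone.

## 5 Examples

**Two balanced classes.** For $0<m<1$, let $\nu=\frac12\mathcal N(-m,1-m^2)+\frac12\mathcal N(m,1-m^2)$. Its kurtosis is $3-2m^4$, so Theorems 1 and 2 give Table 1. Throughout $d^4\ll t\ll d^6$, the kurtosis of the feature looks Gaussian, while its histogram shows the original mixture. The missing $2m^4$ is carried by outliers of vanishing mass.

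**Unbalanced or multiple classes.** Take Gaussian classes with a common covariance, standardized as a whole. Two distinct classes of unequal weight have a nonzero third cumulant, so Theorem 2(b) and Theorem 3 apply. Three or more balanced classes centered on a regular simplex are skewed along each class mean, so Theorem 3 applies with $k=3$.

## 6 Conclusions, Limitations, and Future Work

For normalized free embeddings, isotropy is followed by an infinite staircase of slower phases. Along it, agreement of moments can be misleading: the regularizer matches skewness or kurtosis by creating heavy tails, and reshapes the feature polynomially later.

The results concern the population flow of the regularizer alone. They do not cover finite networks, minibatches or an active invariance term, and we report no experiments. Theorems 2 and 3 give no rate in $d$, and for Gaussian tails we expect only logarithmic convergence. They identify one cause of non-Gaussianity, but we do not claim that it accounts for the cumulants measured by Anonymous (2027). Without normalization we prove outlier formation and the lower bound of Corollary 1, but neither the upper bound nor the exact lifetimes.

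We conjecture that every planted full-support law in $\mathcal M_j$ stays frozen for $t\ll d^{2j+2}$, provided it has variance 1. Theorem 2 proves this for $j=1$, and for $j=2$ under symmetry and $m_4<3$. Forces of higher degree do not preserve cross-ratios, so the general case needs another argument.

## A Proofs of the Two Estimates

**Lemma 1.** Given $b$, draw $\omega\sim\mathcal N(0,bI_d)$, so that $K_d(x)=\mathbb E e^{i\omega\cdot x/\sqrt d}$. With $\delta(\omega)=\int e^{i\omega\cdot z/\sqrt d}(\mu-\pi)(dz)$,
$$L=\mathbb E|\delta|^2,\qquad \psi(z)=2\,\mathrm{Re}\,\mathbb E\big[\bar\delta\,e^{i\omega\cdot z/\sqrt d}\big].$$
A derivative along a unit vector $u$ produces the factor $i\omega\cdot u/\sqrt d$, and all moments of $\omega\cdot u$ are bounded in $d$. Cauchy–Schwarz and Hölder give the first claim.

In the zonal case, $f(u)=2\,\mathrm{Re}\,\mathbb E[\bar\delta\exp(i\omega_1u+i\omega_2\sqrt{1-u^2})]$. For $|u|\le\frac12$, the $n$-th derivative of the exponential is at most $C_n(1+|\omega_1|+|\omega_2|)^n$ in modulus. Cauchy–Schwarz applies again. □

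**Lemma 2.** We may assume $H_0<\infty$. The logarithm of the density changes along a trajectory at the rate $\Delta\psi_t$, where $\Delta$ is the spherical Laplacian. Hence $\dot H=\int\Delta\psi\,d\mu$.

The kernel is smooth, rotation invariant and positive definite. It is therefore diagonal in spherical harmonics, and $L=\sum_{\ell\ge1}L^{(\ell)}$ with a nonnegative contribution from each degree $\ell$. Thus
$$\dot H=-2\sum_{\ell\ge1}\frac{\ell(\ell+d-2)}dL^{(\ell)}\le-L .$$
Integrate and use $H_t\ge0$. Then (2) follows from the monotonicity of $L_t$ and Cauchy–Schwarz. □

Below, $\sigma_1$ is the $y$-marginal of $\sigma$. Its density, proportional to $(1-y^2/d)_+^{(d-3)/2}$, is bounded uniformly in $d$. It converges to $\gamma_1$ in total variation and in every moment.

## B Proof of the Staircase

### B.1 Theorem 1(a) and (b)

On the sphere, $K_d(z-z')=\mathbb E[e^{-b}e^{b\,z\cdot z'/d}]$. Expanding the exponential gives
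$$L(\mu)=\sum_{n\ge1}a_nd^{-n}\|M_n(\mu)-M_n(\sigma)\|_F^2 .$$
Together with (2), this proves (a).

Under the hypothesis of (b), the moments of $u_d\cdot z_{t_d}$ up to order $2j$ converge to the Gaussian ones. Those below $2j$ pass to any weak limit by uniform integrability. The last one satisfies the required inequality by Fatou's lemma. □

### B.2 A dense family of initial laws

Let $\mathcal D_j$ be the set of laws $h\gamma_1$ whose moments are Gaussian through order $2j+1$, with $h$ bounded above and away from zero. Fix bounded, compactly supported functions $\varphi_0,\dots,\varphi_{2j+1}$ with
$$\int y^n\varphi_i\,d\gamma_1=\mathbf 1\{n=i\},\qquad 0\le n\le2j+1 .$$
A dual basis of polynomials restricted to $[-1,1]$ will do.

**Lemma 3.** *Every $\nu\in\mathcal M_j$ is a weak limit of laws in $\mathcal D_j$.*

*Proof.* Let $\eta>0$ be small, and put $D=m_{2j}(\gamma_1)-m_{2j}(\nu)\ge0$. Restrict $\nu$ to an interval so large that the moments of orders $0,\dots,2j$ change by at most $\eta$. Call the result $\nu_1$. Add masses $w_\pm$ at $\pm S$, where
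$$(w_++w_-)S^{2j}=D+\eta,\qquad (w_+-w_-)S^{2j+1}=-m_{2j+1}(\nu_1).$$
For large $S$ both masses are positive, and they change the moments below order $2j$ by $O(1/S)$.

Convolve with a narrow uniform density. We obtain a positive measure $\nu_2$ with bounded, compactly supported density, whose moments of orders $0,\dots,2j+1$ are within $4\eta$ of the Gaussian ones. The choices can be made so that $\nu_2\to\nu$ weakly as $\eta\to0$. Set
$$\tilde\nu=(1-\sqrt\eta)\,\nu_2+\Big(\sqrt\eta+\sum_ic_i\varphi_i\Big)\gamma_1,\qquad c_i=(1-\sqrt\eta)\big(m_i(\gamma_1)-m_i(\nu_2)\big).$$
Its moments of orders $0,\dots,2j+1$ are exactly Gaussian. Since $|c_i|\le4\eta$, the factor multiplying $\gamma_1$ is at least $\sqrt\eta/2$ for small $\eta$. Hence $\tilde\nu\in\mathcal D_j$, and $\tilde\nu\to\nu$. □

**Lemma 4.** *For each $\tilde\nu\in\mathcal D_j$ and for either flow, there are initial laws of bounded relative entropy whose $y$-marginals converge to $\tilde\nu$ and for which $\mathbb E|z_t-z_0|^2\le Ct/d^{2j+2}$.*

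*Proof.* Write $\tilde\nu=h\gamma_1$. On the sphere, choose $h_d=h+\sum_ic_{i,d}\varphi_i$ so that $\int y^n(h_d-1)\,d\sigma_1=0$ for $0\le n\le2j+1$. The matrix of this linear system tends to the identity, and its right side tends to zero. So $h_d\to h$ uniformly, and for large $d$ the measure $\mu_0=h_d(y)\sigma$ is a probability law with bounded density.

Let $T$ be the Taylor polynomial of $f$ at zero of degree $2j+1$. By Lemma 1, $|f(u)-T(u)|\le C|u|^{2j+2}\sqrt{L_0}$ on $[-1,1]$. For $|u|>\frac12$ this uses only the bounds on $f$ and on the coefficients of $T$. Therefore
$$2L_0=\int(f-T)(y/\sqrt d)\,(h_d-1)\,d\sigma_1\le Cd^{-(j+1)}\sqrt{L_0}.$$
So $L_0\le Cd^{-(2j+2)}$, and (1) gives the claim.

For the unnormalized flow, take $\mu_0=\tilde\nu\otimes\gamma_{d-1}$ and apply the same Taylor argument to $y\mapsto\int\psi_0(y,x)\,\gamma_{d-1}(dx)$. □

*Proof of Theorem 1(c).* Take $\tilde\nu_i\in\mathcal D_j$ converging to $\nu$. For each fixed $i$, Lemma 4 gives initial laws of bounded entropy for which the law of $y_{t_d}$ tends to $\tilde\nu_i$. Let $i=i(d)$ grow slowly enough. Then the law of $y_{t_d}$ tends to $\nu$, and $H_0\ll t_d/d^{2j}$ because the right side diverges. □

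### B.3 Corollary 1

Let $\mathrm{Kol}(\nu)$ be the uniform distance between the distribution functions of $\nu$ and $\gamma_1$. It is weakly continuous in $\nu$, because the Gaussian distribution function is Lipschitz. We first derive the classical estimates
$$\frac1{2\sqrt{j+1}}\le\sup_{\nu\in\mathcal M_j}\mathrm{Kol}(\nu)\le\frac6{\sqrt j}. \tag{4}$$

For $\nu\in\mathcal M_j$, Taylor's theorem bounds the characteristic function by
$$|\hat\nu(s)-e^{-s^2/2}|\le\frac{2(s^2/2)^j}{j!}\le2\Big(\frac{es^2}{2j}\Big)^j .$$
Esseen's smoothing inequality (Feller, 1971, XVI.3) states that for every $T>0$,
$$\mathrm{Kol}(\nu)\le\frac1\pi\int_{-T}^T\frac{|\hat\nu(s)-e^{-s^2/2}|}{|s|}\,ds+\frac{24}{\pi\sqrt{2\pi}\,T}.$$
With $T=\sqrt{j/e}$, the right side is at most $2^{1-j}/(\pi j)+5.1/\sqrt j\le6/\sqrt j$.

For the lower bound, take the Gauss–Hermite rule with an odd number $N=2I+1\in\{j,j+1\}$ of nodes. It matches the moments through order $2N-1$ and underestimates the next one, so it belongs to $\mathcal M_j$. By the Christoffel formula, the reciprocal of its weight at zero is
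$$\sum_{i=0}^I\binom{2i}i4^{-i}=N\binom{2I}I4^{-I}\le\sqrt N .$$
An atom of mass $w$ forces $\mathrm{Kol}\ge w/2$, which proves (4).

For (a), take $j=\lceil37/\varepsilon^2\rceil$, so that $6/\sqrt j<\varepsilon$ and $2j+1\le75/\varepsilon^2$. A sequence of counterexamples with $d\to\infty$ would be tight by Theorem 1(a). It would have a limit point in $\mathcal M_j$ by Theorem 1(b), contradicting (4).

For (b), take $j=\lceil1/(4\varepsilon^2)\rceil-2$. By (4) and Lemma 3, some $\tilde\nu\in\mathcal D_j$ has $\mathrm{Kol}(\tilde\nu)>\varepsilon$. By Lemma 4, the law of $y_t$ tends to $\tilde\nu$ uniformly over $t\le d^{2j+1}$. Finally, $2j+1\ge1/(4\varepsilon^2)$. □

## C Proof of the Lifetime Theorem

### C.1 Quantiles stay bounded and separated

For a zonal law, the feature obeys the scalar equation
$$\dot y=v_t(y),\qquad v_t(y)=-d^{-1/2}(1-y^2/d)\,f_t'(y/\sqrt d).$$
Lemma 1 gives
$$|v_t^{(n)}(y)|\le C_nd^{-(n+1)/2}\sqrt{L_t}\qquad\text{for }|y|\le\sqrt d/2. \tag{5}$$
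The flow preserves order. So for each $\alpha\in(0,1)$, the $\alpha$-quantile $q_t(\alpha)$ of $y_t$ is a trajectory.

Since $H_t\le H_0\le C$, the entropy inequality gives, for every Borel set $A$,
$$\mathbb P(y_t\in A)\le\frac{H_0+\log2}{\log(1/\sigma_1(A))}.$$
Apply this to tails and to short intervals. Any fixed finite family of distinct quantiles then stays in a bounded interval, with gaps bounded below, uniformly in $t$ and in large $d$. The laws of $y_t$ are also tight.

Pass to a subsequence along which the law of $y_{t_d}$ converges to some $\nu'$. By data processing and joint lower semicontinuity of relative entropy,
$$\mathrm{KL}(\nu'\|\gamma_1)\le\mathrm{KL}(\nu\|\gamma_1). \tag{6}$$
Let $q$ and $q'$ be the quantile functions of $\nu$ and $\nu'$. Both laws are atomless, and $\nu$ has full support. So $q:(0,1)\to\mathbb R$ is a homeomorphism, and $X=q'\circ q^{-1}$ is a strictly increasing real function on $\mathbb R$ that sends $\nu$ to $\nu'$. Moreover, $q_0(\alpha)\to q(\alpha)$ and $q_{t_d}(\alpha)\to q'(\alpha)$ outside a countable set of levels.

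### C.2 Proposition 1

For four trajectories, the cross-ratio
$$\chi=\frac{(y_1-y_3)(y_2-y_4)}{(y_1-y_4)(y_2-y_3)}$$
satisfies
$$\frac d{dt}\log|\chi|=v[y_1,y_3]+v[y_2,y_4]-v[y_1,y_4]-v[y_2,y_3],\qquad v[x,x']=\frac{v(x)-v(x')}{x-x'}. \tag{7}$$
If $v(y)=c_0+c_1y+c_2y^2$, then $v[x,x']=c_1+c_2(x+x')$, and (7) vanishes.

Take four fixed quantiles. On the bounded interval that contains them, (5) shows that $v_t$ differs from its quadratic Taylor polynomial by at most $Cd^{-2}\sqrt{L_t}$. The gaps are bounded below, so (7) and (2) give
$$\big|\log|\chi_t|-\log|\chi_0|\big|\le Cd^{-2}\sqrt{tH_0}.$$
The sign of $\chi$ is fixed by the order of the trajectories. For $t_d\ll d^4$, it follows that $X$ preserves cross-ratios outside a countable set. Fixing three points shows that $X$ agrees there with a Möbius map. A Möbius map with a real pole is not increasing on a dense subset of $\mathbb R$. Hence $X$ is affine.

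Under symmetric planting, $v_t$ is odd. By (5) with $n=5$, on bounded intervals
$$v_t(y)=c_1(t)y+c_3(t)y^3+O(d^{-3}\sqrt{L_t}).$$
The square $w=y^2$ therefore satisfies $\dot w=2c_1w+2c_3w^2+O(d^{-3}\sqrt{L_t})$. Apply (7) to the fixed point $w=0$ and the squares of three quantiles above the median. These four points are bounded and separated. The logarithm of their cross-ratio thus changes by at most $Cd^{-3}\sqrt{tH_0}$.

For $t_d\ll d^6$, the map $w\mapsto X(\sqrt w)^2$ consequently agrees, outside a countable set, with a Möbius map fixing zero. This map is increasing on a dense subset of $(0,\infty)$, so it has no positive pole. It equals $a^2w/(1+\tau w)$ with $a>0$ and $\tau\ge0$. By symmetry we obtain (3). □

### C.3 Theorem 2

For the maps $X$ in Proposition 1, a change of variables gives
$$\Gamma:=\mathrm{KL}(X_\#\nu\|\gamma_1)-\mathrm{KL}(\nu\|\gamma_1)=\mathbb E_\nu\Big[\frac{X(y)^2-y^2}2-\log X'(y)\Big].$$
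By (6), $\Gamma\le0$.

**The affine case.** If $X(y)=ay+c$, then $\Gamma=\frac12(a^2-1-\log a^2)+\frac12c^2$. This forces $a=1$ and $c=0$. Every limit point is $\nu$, which proves (a).

**The symmetric case.** Let $X$ be given by (3). Put $S(\tau)=\mathbb E_\nu[y^2/(1+\tau y^2)]$ and $A=a^2S(\tau)$. Since $X'(y)=a(1+\tau y^2)^{-3/2}$,
$$\Gamma=\tfrac12(A-1-\log A)+\tfrac12\log S(\tau)+\tfrac32\,\mathbb E_\nu\log(1+\tau y^2).$$
Write $m_4=m_4(\nu)$. Jensen's inequality for the probability law $y^2\nu(dy)$ gives $S(\tau)\ge1/(1+\tau m_4)$. Hence also
$$\mathbb E_\nu\log(1+\tau y^2)=\int_0^\tau S(s)\,ds\ge\frac{\log(1+\tau m_4)}{m_4}.$$
Combining these,
$$\Gamma\ge\tfrac12(A-1-\log A)+\tfrac12\Big(\frac3{m_4}-1\Big)\log(1+\tau m_4).$$
When $m_4<3$, the condition $\Gamma\le0$ forces $\tau=0$ and $a=1$. This proves the convergence in law in (c).

**Outliers.** Theorem 1(a) gives $\mathbb E y_{t_d}^3\to0$ for $t_d\gg d^3$, and $\mathbb E y_{t_d}^4\to3$ for $t_d\gg d^4$. In the windows of (b) and (c), the law tends to $\nu$, whose corresponding moment has a different value. If a higher absolute moment were bounded along a subsequence, uniform integrability would make the two values equal. So every higher absolute moment tends to infinity.

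**Sharpness.** By Theorem 1(b), limit points lie in $\mathcal M_2$ for $t_d\gg d^4$ and in $\mathcal M_3$ for $t_d\gg d^6$. Laws in $\mathcal M_2$ have $m_3=0$ and $m_4\le3$, and laws in $\mathcal M_3$ have $m_4=3$. This proves (d). □

## D Proof of Outlier Formation Without Normalization

We show that, in the absence of outliers, the leading force stays close to the one prescribed by $\kappa$. That force sends a positive fraction of the samples to infinity in finite rescaled time, contradicting (1).

### D.1 Expansion of the feature map

Write $\xi=(y,\rho)$ and $\omega=(\omega_y,\omega_x)$. The law $\mu_t$ is invariant under rotations of $x$, and each trajectory keeps its direction $x/|x|$. With $v$ a uniform unit vector in $\mathbb R^{d-r}$, define
$$\Phi(\xi)(\omega)=\mathbb E_v\exp\Big(\frac i{\sqrt d}\big(\omega_y\cdot y+(\sqrt d+\rho)\,\omega_x\cdot v\big)\Big).$$
We regard $\Phi(\xi)$ as an element of $L^2$ of the law of $\omega$, with the real inner product $\langle F,G\rangle=\mathrm{Re}\,\mathbb E\bar FG$. Then
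$$\delta_t=\mathbb E\Phi(\xi_t)-\mathbb E_{\gamma_d}\Phi(\xi),\qquad L_t=\|\delta_t\|^2,\qquad\psi_t=2\langle\delta_t,\Phi\rangle,\qquad\dot\xi=-\nabla\psi_t(\xi).$$

As in Lemma 1, $\|D^n\Phi\|\le C_nd^{-n/2}$ everywhere. For a multi-index $\alpha$, put $e_\alpha=d^{|\alpha|/2}\partial^\alpha\Phi(0)$. Taylor's theorem gives
$$\Phi(\xi)=\sum_{|\alpha|\le k}d^{-|\alpha|/2}\frac{\xi^\alpha}{\alpha!}e_\alpha+d^{-k/2}\mathcal R(\xi),\qquad\|\mathcal R(\xi)\|\le C|\xi|^k\min\Big(1,\frac{|\xi|}{\sqrt d}\Big). \tag{8}$$

With $a=y/\sqrt d$ and $u=1+\rho/\sqrt d$,
$$\langle\Phi(\xi),\Phi(\xi')\rangle=\mathbb E\exp\Big(-\frac b2\big(|a-a'|^2+u^2+u'^2-2uu'\,v\cdot v'\big)\Big).$$
Here $v\cdot v'\to0$ in probability, and all moments of $b$ are bounded. So the Gram matrix of the $e_\alpha$ converges to that of the derivatives of $\exp(i\sqrt b\,g\cdot a-bu^2/2)$ at $(a,u)=(0,1)$, where now $b\sim\chi_1^2$ and $g\sim\gamma_r$ are independent. For $\alpha=(\beta,q)$, these derivatives are
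$$\bar e_{(\beta,q)}=(i\sqrt b\,g)^\beta\,Q_q(b)\,e^{-b/2}.$$
The polynomial $Q_q$ has degree exactly $q$, with $Q_0=1$ and $Q_q(0)=0$ for $q\ge1$. The $\bar e_\alpha$ are linearly independent, so the limiting Gram matrix is invertible.

Put $D_t=d^{k/2}\delta_t$. Under $\mu_0$ and under $\gamma_d$, the variable $\rho$ is independent of $y$ and has the same law. This law has bounded moments and converges to $\mathcal N(0,\frac12)$. The moments of $y$ agree below order $k$, and those of order $k$ differ by the cumulants $\kappa_\beta$. By (8),
$$D_0=\sum_{|\beta|=k}\frac{\kappa_\beta}{\beta!}\,e_{(\beta,0)}+o(1).$$
In particular $L_0\le Cd^{-k}$, and $\|D_t\|\le C$ for all $t$.

Let $\Pi$ be the projection onto the orthogonal complement of $\mathrm{span}\{e_\alpha:1\le|\alpha|<k\}$. We claim that, coefficientwise,
$$\sum_{|\alpha|=k}2\langle\Pi D_0,e_\alpha\rangle\frac{\xi^\alpha}{\alpha!}\longrightarrow P(\xi):=\frac{2\,\mathbb E[b^ke^{-b}]}{k!}\,\kappa(y). \tag{9}$$

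It suffices to compute with the $\bar e_\alpha$. For $|\beta|=k$, the monomial $g^\beta$ is the Hermite polynomial $\mathrm{He}_\beta(g)$ plus monomials $g^{\beta'}$ with $|\beta'|=k-2m$ and $m\ge1$. Each of the latter contributes to $\bar e_{(\beta,0)}$ a real multiple of $b^m(i\sqrt b\,g)^{\beta'}e^{-b/2}$. This lies in the span of the $\bar e_{(\beta',q)}$ with $1\le q\le m$, so $\Pi$ removes it.

The remaining part is $(i\sqrt b)^k\mathrm{He}_\beta(g)e^{-b/2}$. It is orthogonal to every $\bar e_{(\beta',q)}$ with $|\beta'|<k$. For $|\beta'|=k$, its inner product with $\bar e_{(\beta',0)}$ is $\beta!\,\mathbf 1\{\beta=\beta'\}\,\mathbb E[b^ke^{-b}]$. This proves (9). In both cases of the theorem, $P$ takes a negative value.

### D.2 The rescaled force

Set $t=sd^k$, index all quantities by $s$, and let $\Psi_s=d^k\psi_s$. Then $\xi'=-\nabla\Psi_s(\xi)$, and the energy identity behind (1) gives
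$$\int_0^\infty\mathbb E|\nabla\Psi_s(\xi_s)|^2ds\le C,\qquad\mathbb E\sup_{s'\le s}|\xi_{s'}-\xi_0|^2\le Cs. \tag{10}$$
The Taylor coefficients of $\Psi_s$ are
$$c_\alpha(s)=\partial^\alpha\Psi_s(0)=2d^{(k-|\alpha|)/2}\langle D_s,e_\alpha\rangle .$$
Since $\|D^{k+1}\Psi_s\|\le Cd^{-1/2}$, on bounded sets we have
$$\nabla\Psi_s(\xi)=\nabla\sum_{1\le|\alpha|\le k}c_\alpha(s)\frac{\xi^\alpha}{\alpha!}+O(d^{-1/2}). \tag{11}$$

The law of $\xi_0$ tends to $\bar\nu=\nu\otimes\mathcal N(0,\frac12)$, which has full support. Fix a nonzero, smooth, compactly supported cutoff $0\le\zeta\le1$. The form $\int\zeta|\nabla Q|^2d\bar\nu$ is positive definite on polynomials $Q$ of degree at most $k$ without constant term. By (10), it stays uniformly positive definite when $\bar\nu$ is replaced by the law of $\xi_s$, for $s$ below some $s_0>0$ and large $d$.

By (10) and (11), the $c_\alpha$ are therefore bounded in $L^2(0,s_0)$. For $1\le|\alpha|<k$, this means that $\langle D_s,e_\alpha\rangle\to0$ in $L^2(0,s_0)$. As the limiting Gram matrix is invertible,
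$$\|D_s-\Pi D_s\|\to0\quad\text{in }L^2(0,s_0). \tag{12}$$

### D.3 Absence of outliers fixes the leading force

Let $\eta>0$ be a constant to be chosen in D.4. Suppose that for some $s_1\in(0,s_0]$ and some $N$, along a subsequence of dimensions,
$$\sup_{s\le s_1}\mathbb E\big[|\xi_s|^k\mathbf 1\{|\xi_s|>N\}\big]\le\eta. \tag{13}$$
From here on, $C$ is independent of $\eta$, $N$ and $s_1$.

Apply $\Pi$ to (8). Split the moments of order $k$ with a Lipschitz cutoff between radii $N$ and $2N$, and use (10) inside and (13) outside. This gives
$$\|\Pi D_s-\Pi D_0\|\le C\eta+C_N\sqrt s+o(1).$$
Decrease $s_1$ so that $C_N\sqrt{s_1}\le\eta$. Pass to a further subsequence along which each $c_\alpha$ converges weakly in $L^2(0,s_1)$ to some $\bar c_\alpha$. By (9) and (12), $|\bar c_\alpha-\partial^\alpha P|\le C\eta$ almost everywhere when $|\alpha|=k$.

The equation obtained from (11) with the limit coefficients is thus
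$$\xi'=-\nabla P(\xi)+E(s,\xi),\qquad|E|\le C\eta|\xi|^{k-1}+w(s)|\xi|^{k-2}\quad\text{for }|\xi|\ge1, \tag{14}$$
with $w\in L^2(0,s_1)$. Put $G=w^2/\eta$, which is integrable. We have $w|\xi|^{k-2}\le\eta|\xi|^{k-1}+G|\xi|^{k-3}$, and $k\le4$. Hence
$$|E|\le C\eta|\xi|^{k-1}+G(s)|\xi|\qquad\text{for }|\xi|\ge1 .$$

### D.4 Blow-up and conclusion

Write $\xi=Ru$ with $|u|=1$, and let $F$ be the restriction of $-P$ to the unit sphere. While $R\ge1$, every solution of (14) satisfies
$$(\log R)'\ge(kF-C\eta)R^{k-2}-G,\qquad \frac d{ds}F(u)\ge(|\nabla F|^2-C\eta)R^{k-2}-CG. \tag{15}$$

The function $F$ has a positive maximum and vanishes where $y=0$. By Sard's theorem and compactness, there are $0<f_1<f_2<\max F$ and $c>0$ such that $|\nabla F|\ge c$ on $\{f_1\le F\le f_2\}$. Fix $\eta$ with $C\eta<\min(c^2,kf_1/2)$. This choice depends only on $\nu$ and the kernel. Next choose $s_2\le s_1$ so small that $C\int_0^{s_2}G<f_2-f_1$ and $\int_0^{s_2}G<\log2$.

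Consider a solution starting with $F>f_2$ and $R>R_0\ge2$, and put $\tilde R=R\exp(\int_0^sG)$. As long as $F>f_1$ and $R>1$, (15) shows that $\tilde R$ increases, so $R>R_0/2$. In the band $f_1\le F\le f_2$, the derivative of $F$ is at least $-CG$, so $F$ cannot cross the band downward before time $s_2$. Both conditions therefore persist, and
$$(\log\tilde R)'\ge\frac{kf_1}2\Big(\frac{\tilde R}2\Big)^{k-2}.$$
Since $k\ge3$, the solution blows up before $s_2$ if $R_0$ is large. These initial points form a nonempty open set. Choose a closed ball $B$ inside it. Because $\bar\nu$ has full support, $\liminf\mathbb P(\xi_0\in B)>0$.

Fix any radius $R_*$. We claim that for all large $d$ in the subsequence, every true trajectory starting in $B$ leaves the ball of radius $R_*$ by time $s_2$. Otherwise there is a sequence of such trajectories staying in that ball. It is equicontinuous, by (11) and the $L^2$ bound on the coefficients, so it has a uniformly convergent subsequence. Weak convergence of the coefficients lets us pass to the limit in the integral equation. The limit is a bounded solution of (14) on $[0,s_2]$ starting in $B$, which is impossible.

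As $R_*$ is arbitrary, $\mathbb E\sup_{s\le s_2}|\xi_s-\xi_0|^2\to\infty$. This contradicts (10), so (13) fails.

We have shown that for every $s_1\in(0,s_0]$, every $N$ and all large $d$, the tail moment in (13) exceeds $\eta$ at some $s\le s_1$. Letting $s_1\to0$ and $N\to\infty$ slowly with $d$ gives $t_d\ll d^k$ and $N_d\to\infty$ with the stated tail bound. Finally, (1) gives $\mathbb E|z_{t_d}-z_0|^2\le Ct_d/d^k\to0$, and for $p>k$ we have $\mathbb E|\xi_{t_d}|^p\ge\eta N_d^{p-k}\to\infty$. □
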